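# The Vanishing-Delay Limit in Optimal Control of Neutral Functional-Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit, as the delay $\Delta$ tends to zero, of optimal control problems for the neutral inclusion $\dot x(t)-A\dot x(t-\Delta)\in F(x(t),x(t-\Delta),t)$. The data are Lipschitzian, and $F$ is bounded and compact-valued but may be nonconvex. If $A$ is power bounded and $1$ is not an eigenvalue, the limit is a control problem for a convolution inclusion on a torus. For every other $A$ the reachable sets blow up already when $F$ is a ball. In the first case, with a free right endpoint, the optimal values converge at an explicit small-divisor rate, and for each such $A$ one fixed problem attains this rate at all small delays. We also characterize when the delay-free inclusion gives the correct limit, and we give conditions under which an arbitrarily small delay lowers the optimal cost by a fixed amount.

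**Key words.** Optimal control, neutral functional-differential inclusions, small delay, averaging, small divisors.

**AMS subject classification.** 49J21, 49J45, 34K09, 34K33, 34K40.

## 1. Introduction

For $\Delta>0$, let $(P_\Delta)$ be the problem of minimizing

$$J[x]:=\varphi(x(a),x(b))+\int_a^b f(x(t),x(t-\Delta),t)\,dt \tag{1.1}$$

subject to the neutral inclusion

$$\begin{cases}\dot x(t)-A\dot x(t-\Delta)\in F(x(t),x(t-\Delta),t)&\text{a.e. }t\in[a,b],\\ x(t)=c(t),&t\in[a-\Delta,a),\end{cases}\tag{1.2}$$

and the endpoint constraint

$$(x(a),x(b))\in\Omega\subset\mathbb R^{2n}.\tag{1.3}$$

Here $A$ is a real $n\times n$ matrix. Trajectories are absolutely continuous on $[a-\Delta,a)$ and on $[a,b]$, and they may jump at $a$. The optimal value is denoted by $V(\Delta)$.

This is the problem of Mordukhovich and Wang [16], who study necessary optimality conditions for a fixed delay; see [15] for systems in the Hale form. Their model has a single delay and puts no restriction on $A$. We ask: *what does $(P_\Delta)$ become as $\Delta\downarrow0$?*

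Setting $\Delta=0$ and convexifying gives the *reduced inclusion*

$$(I-A)\dot z(t)\in\operatorname{co}F(z(t),z(t),t)\quad\text{a.e. }t\in[a,b].\tag{1.4}$$

Let $(P_0)$ be the problem of minimizing (1.1), with $\Delta=0$, subject to (1.3) and (1.4), and let $V_0$ be its value. In general $(P_0)$ is the wrong limit. If $A$ has eigenvalues on the unit circle, bounded selections of $F$ can excite fast oscillations whose amplitude does not tend to zero.

For Lipschitzian data with $F$ bounded, we obtain the following answer. Suppose that $A$ is power bounded and that $1$ is not an eigenvalue; otherwise $V(\Delta)\to-\infty$ for very simple data (Proposition 2.1).

1. The trajectories of (1.2) are described, uniformly and in both directions, by a convolution inclusion on a torus. The error is bounded by a multiple of an explicit arithmetic quantity $\delta(\Delta)$. The same bound holds for the optimal values when the right endpoint is free (Theorems 4.1 and 4.2).
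2. For every such $A$ there is one problem whose optimal values have error of exact order $\delta(\Delta)$ (Theorem 5.1). The order is $\Delta$ when the unimodular eigenvalues are roots of unity and $\sqrt\Delta$ for the golden-mean rotation. No rate is valid for all rotations.
3. The reduced inclusion is the correct limit if and only if, along its trajectories, $F$ leaves no choice in the unimodular spectral directions of $A$ (Theorem 6.2). For smooth convex velocity sets and a free right endpoint, an explicit condition on the terminal gradient gives $\lim V(\Delta)<V_0$ (Theorem 6.4).

Small delays in neutral equations without control have been studied at least since Rozhkov [19]; Chen and Shen [7] construct smooth inertial manifolds for such equations. Bonalli, Hérissé and Trélat [5] prove continuity of Pontryagin extremals with respect to state and control delays, without delayed velocities. Neutral equations with unimodular eigenvalues arise in wave propagation and hydraulics, and their stability for a fixed delay is studied by Junca and Lombard [13] and Răsvan [18]. Ishizaka [12] finds a small-delay threshold for energy bounds in evolution equations with a delayed principal part. We know of no earlier determination of the limit of $(P_\Delta)$ when $A$ has unimodular eigenvalues.

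Several ideas used here come from neighboring subjects. The failure of formal reduction in singularly perturbed control is classical; see Dontchev and Veliov [8] and Gaitsgory [10]. Error bounds for averaging of ordinary control systems are given by Bombrun and Pomet [4] in the periodic case and by Bright [6] for sums of periodic terms. Slowly varying profiles of a fast variable appear in two-scale convergence [17] and in the asymptotics of retarded equations [11, 14]. Rates for Birkhoff averages on tori are studied in [20].

In contrast to [4, 6], the state in (1.2) itself keeps oscillating, so the whole shape of the oscillation becomes the state of the limit problem. Our main device is a measure-preserving rearrangement that converts velocities of (1.2) into velocities on the torus and back. It requires neither convexity of $F$ nor relaxation stability.

Section 2 constructs the limit problem, and Section 3 develops the averaging tools. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 compares the limit problem with $(P_0)$.

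We write $\mathbb B$ for the closed unit ball, $A^*$ for the transpose, haus for the Hausdorff distance, and $N(v;D)$ for the normal cone to a convex set $D$. The integer and fractional parts of $\tau$ are $\lfloor\tau\rfloor$ and $\{\tau\}$. We put $T:=b-a$.

## 2. The Limit Problem

Fix $0<\Delta_0\le\min\{1,T\}$ and let $0<\Delta\le\Delta_0$. Unless stated otherwise, the following assumptions are in force.

**(H1)** $F:\mathbb R^n\times\mathbb R^n\times[a,b]\rightrightarrows\mathbb R^n$ has nonempty compact values contained in $m_F\mathbb B$ and is Lipschitzian in $(x,y,t)$ for the Hausdorff distance.

**(H2)** $c$ is Lipschitzian on $[a-\Delta_0,a]$.

**(H3)** $\varphi$ and $f$ are Lipschitzian. The set $\Omega$ is nonempty and closed, and its projection $\Omega_0$ on the first factor is bounded.

**(H4)** $\sup_{m\ge0}|A^m|<\infty$, and $1$ is not an eigenvalue of $A$.

The right endpoint is called *free* if $\Omega=\Omega_0\times\mathbb R^n$. The letters $C$ and $\kappa$ denote positive constants that depend on the data, but not on $\Delta$, on the initial point $x_0\in\Omega_0$, or on the trajectory.

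Given $x_0$ and a bounded measurable $u$, let $x_u$ be the arc with history $c$ that satisfies $x_u(a)=x_0$ and $\dot x_u(t)-A\dot x_u(t-\Delta)=u(t)$. For any $A$, the method of steps gives

$$x_u(t)=x_0+c_\Delta(t)+\int_a^tS\Big(\frac{t-s}{\Delta}\Big)u(s)\,ds,\qquad S(\tau):=\sum_{m=0}^{\lfloor\tau\rfloor}A^m.\tag{2.1}$$

Here, for $t\in[a+m\Delta,a+(m+1)\Delta]$,

$$c_\Delta(t)=\sum_{j=1}^mA^j\big(c(a)-c(a-\Delta)\big)+A^{m+1}\big(c(t-(m+1)\Delta)-c(a-\Delta)\big).$$

We first show that (H4) cannot be weakened.

**Proposition 2.1.** *Suppose that (H4) fails. Then $V(\Delta)\to-\infty$ as $\Delta\downarrow0$ for $F\equiv\mathbb B$, $c=0$, $\Omega=\{0\}\times\mathbb R^n$, and $J[x]=-|x(b)|$.*

**Proof.** If $1$ is an eigenvalue, then $|S(\tau)|\ge\tau$. If $A$ is not power bounded, its Jordan form gives $|A^m|\to\infty$, while $(I-A)S(\tau)=I-A^{\lfloor\tau\rfloor+1}$. In both cases $|S(\tau)|\to\infty$. Taking for $u$ a coordinate vector times the sign of a suitable entry of $S((b-s)/\Delta)$, we get $-V(\Delta)\ge n^{-2}\int_0^T|S(s/\Delta)|\,ds$. Fatou's lemma completes the proof. ∎

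Assume (H4) from now on, and put $R:=(I-A)^{-1}$. Let $\lambda_j=e^{2\pi i\alpha_j}$, with $0<\alpha_j<1$ and $j=1,\dots,r$, be the distinct unimodular eigenvalues of $A$; the case $r=0$ is allowed. They are semisimple. Let $\Pi_j$ be their spectral projections. The projection $\Pi:=\sum_j\Pi_j$ is real, and $A^m(I-\Pi)\to0$ exponentially.

The group $\mathbb Z+\mathbb Z\alpha_1+\dots+\mathbb Z\alpha_r$ is free abelian of some rank $d\ge1$. Fix a basis $\beta=(\beta_1,\dots,\beta_d)$ of it. Then $k\cdot\beta\ne0$ for $k\in\mathbb Z^d\setminus\{0\}$, and there are $k_0,\dots,k_r\in\mathbb Z^d$ with

$$k_0\cdot\beta=1,\qquad k_j\cdot\beta=\alpha_j\quad(j=1,\dots,r).$$

Note that $d=1$ exactly when all $\lambda_j$ are roots of unity.

Equip $\mathbb T:=\mathbb R^d/\mathbb Z^d$ with its Haar probability measure, and write $|\omega|$ for the distance from $\omega\in\mathbb T$ to $0$. Define

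$$E(\omega):=\sum_{j=1}^r\exp\Big(2\pi i\big[k_j\cdot\omega+\alpha_j(1-\{k_0\cdot\omega\})\big]\Big)\Pi_j,\qquad K(\omega):=R\big(I-E(\omega)\big).$$

**Proposition 2.2.** *The functions $E$ and $K$ are real and bounded, and they are continuous off the null set $\Sigma:=\{\omega\mid k_0\cdot\omega\in\mathbb Z\}$. Moreover, $E=E\Pi$ and*

$$E(\tau\beta)=A^{\lfloor\tau\rfloor+1}\Pi\ \ (\tau\ge0),\qquad E(\omega+\beta)=AE(\omega),\qquad\int_{\mathbb T}E(\omega)\,d\omega=0,\tag{2.2}$$

$$|K(\omega-\eta)-K(\omega)|\le C|\eta|\quad\text{if }\operatorname{dist}(k_0\cdot\omega,\mathbb Z)>|k_0|\,|\eta|.\tag{2.3}$$

**Proof.** Boundedness, continuity off $\Sigma$, the equality $E=E\Pi$, and the first two identities in (2.2) follow by substitution. The second identity gives $(I-A)\int E=0$, and hence the third. Under the condition in (2.3), a shortest segment from $\omega$ to $\omega-\eta$ avoids $\Sigma$, and the derivative of $K$ is bounded off $\Sigma$. By Kronecker's theorem the points $\tau\beta$, $\tau\ge0$, are dense in $\mathbb T$, so $E$ is real off $\Sigma$. For $\omega\in\Sigma$ we have $E(\omega)=E(\omega+\beta/2)$, which is also real. ∎

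For measurable $v:[a,b]\times\mathbb T\to m_F\mathbb B$, put

$$(\mathcal Kv)(t,\omega):=\int_a^t\!\int_{\mathbb T}K(\omega-\xi)v(s,\xi)\,d\xi\,ds.$$

The set where the condition in (2.3) fails has measure at most $2|k_0||\eta|$. Hence $\int|K(\omega-\eta)-K(\omega)|\,d\omega\le C|\eta|$, and all the functions $\mathcal Kv$ are Lipschitzian in $(t,\omega)$ with a common constant.

A *profile* starting at $x_0$ is a function $X:[a,b]\times\mathbb T\to\mathbb R^n$ such that, for some measurable $v$,

$$X=x_0+\mathcal Kv,\qquad v(t,\omega)\in\operatorname{co}F\big(X(t,\omega),X(t,\omega-\beta),t\big)\quad\text{a.e.}\tag{2.4}$$

The *limit problem* $(P_*)$ is to minimize

$$J_*[X]:=\varphi(x_0,X(b,0))+\int_a^b\!\int_{\mathbb T}f\big(X(t,\omega),X(t,\omega-\beta),t\big)\,d\omega\,dt$$

over the profiles with $(x_0,X(b,0))\in\Omega$. Its value is denoted by $V_*$.

By (2.2), a profile splits as $X=\bar X+Z$, where $\bar X(t)=x_0+R\int_a^t\int_{\mathbb T}v$ is its mean over $\mathbb T$ and

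$$Z(t,\omega)=-R\int_a^t\!\int_{\mathbb T}E(\omega-\xi)v(s,\xi)\,d\xi\,ds,\qquad Z(t,\omega+\beta)=AZ(t,\omega).\tag{2.5}$$

The profiles independent of $\omega$ are exactly the trajectories of (1.4). To see this, average $v$ over $\mathbb T$ in one direction and take $v=(I-A)\dot z$ in the other. In particular, $V_*\le V_0$.

**Example 2.3.** For $A=-I$ we may take $d=1$ and $\beta=1/2$. Then $K=I$ on $[0,1/2)$ and $K=0$ on $[1/2,1)$. Thus profiles satisfy, in the sense of distributions, the hyperbolic equation

$$\partial_t\partial_\omega X(t,\omega)=v(t,\omega)-v(t,\omega-1/2).$$

## 3. Tools of Averaging

The rate of convergence is governed by

$$\delta=\delta(\Delta):=\max_{k\in\mathbb Z^d\setminus\{0\}}\Big(|k|+\frac{|k\cdot\beta|}{\Delta}\Big)^{-1}.\tag{3.1}$$

A change of the basis $\beta$ alters $\delta$ only by bounded factors.

**Proposition 3.1.**

*(i) $\delta(\Delta)\to0$ as $\Delta\downarrow0$, and $\delta(\Delta)\ge\kappa\Delta^{1/d}\ge\kappa\Delta$.*

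*(ii) If $|k\cdot\beta|\ge\kappa|k|^{-\mu}$ for some $\mu\ge0$ and all $k\ne0$, then $\delta(\Delta)\le C\Delta^{1/(1+\mu)}$. In particular, $\delta(\Delta)\le C\Delta$ if $d=1$.*

*(iii) For any positive function $\phi$ with $\phi(\Delta)\to0$ as $\Delta\downarrow0$, there is a planar rotation $A$ with $\limsup_{\Delta\downarrow0}\delta(\Delta)/\phi(\Delta)=\infty$.*

**Proof.** Each term in (3.1) tends to zero and is at most $1/|k|$, so $\delta\to0$. With $L=\Delta^{-1/d}$, the pigeonhole principle gives $k\ne0$ with $|k|\le CL$ and $|k\cdot\beta|\le CL^{1-d}=CL\Delta$. This proves (i).

For (ii), either $|k|\ge\Delta^{-1/(1+\mu)}$, or else $|k\cdot\beta|/\Delta\ge\kappa\Delta^{-1/(1+\mu)}$.

For the rotation by $2\pi\alpha$ with $\alpha$ irrational, take $\beta=(1,\alpha)$. Let $U_j$ be the set of $\alpha\in(0,1)$ for which some term of (3.1), with this $\beta$, exceeds $j\phi(\Delta)$ at some $\Delta<1/j$. This set is open and contains the rationals of $(0,1)$. By Baire's theorem $\bigcap_jU_j$ contains an irrational number, which proves (iii). ∎

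For a rotation with $\alpha$ a quadratic irrational, (ii) holds with $\mu=1$, so $\delta(\Delta)$ has order $\sqrt\Delta$.

Next we record Filippov's iteration [9] in the form we need; see also [1]. Let $Q$ be either a single point or $\mathbb T$. Let $\mathcal W$ be the set of measurable maps $w:[a,b]\times Q\to m_F\mathbb B$, and put $\|w\|_t:=\int_a^t\int_Q|w|$.

**Proposition 3.2.** *For each $w\in\mathcal W$, let $\mathcal G[w]$ be a measurable set-valued mapping on $[a,b]\times Q$ with nonempty compact values in $m_F\mathbb B$. Suppose that*

$$\operatorname{haus}\big(\mathcal G[w](t,q),\mathcal G[w'](t,q)\big)\le L\|w-w'\|_t.$$

*Then for each $w_0\in\mathcal W$ there is $w\in\mathcal W$ such that $w\in\mathcal G[w]$ a.e. and*

$$\|w-w_0\|_t\le e^{LT}D(t)\quad(a\le t\le b),\qquad D(t):=\int_a^t\!\int_Q\operatorname{dist}(w_0,\mathcal G[w_0]).$$

**Proof.** Let $w_{j+1}$ be a measurable selection of $\mathcal G[w_j]$ that is pointwise nearest to $w_j$. Then $\|w_1-w_0\|_t=D(t)$, and

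$$\|w_{j+1}-w_j\|_t\le L\int_a^t\|w_j-w_{j-1}\|_s\,ds\qquad(j\ge1).$$

Since $D$ is nondecreasing, induction gives $\|w_{j+1}-w_j\|_t\le D(t)L^j(t-a)^j/j!$. Hence $w_j$ converges in $L^1$ to some $w$ satisfying the estimate. Finally, $\operatorname{dist}(w,\mathcal G[w])\le|w-w_{j+1}|+L\|w-w_j\|_b\to0$ in $L^1$. ∎

By (H4), $S(\tau)=R(I-A^{\lfloor\tau\rfloor+1})$ is bounded. Therefore Proposition 3.2 applies, with $L$ independent of $\Delta$, to $\mathcal G[u](t)=F(x_u(t),x_u(t-\Delta),t)$ and to its convexification. It applies in the same way to (1.4) and (2.4).

Profiles will be evaluated along the fast path

$$\gamma(t):=\frac{t-b}{\Delta}\,\beta\in\mathbb T,\qquad\text{for which}\quad\gamma(b)=0,\quad\gamma(t-\Delta)=\gamma(t)-\beta.$$

The next result spreads the graph of $\gamma$ evenly over $\mathbb R\times\mathbb T$, moving points by only $O(\delta)$. Its first step is an ergodization-time estimate of a known type (cf. [3]), which we prove by a standard Fourier argument from the geometry of numbers.

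**Proposition 3.3.** *There are a constant $\Lambda$, depending only on $d$, and Borel maps $\sigma:\mathbb T\to\mathbb R$ and $\eta:\mathbb T\to\mathbb T$ with $|\sigma|,|\eta|\le\Lambda\delta$, such that*

$$\Psi(t,\xi):=\big(t-\sigma(\xi),\ \gamma(t)+\eta(\xi)\big)$$

*is a measure-preserving Borel automorphism of $\mathbb R\times\mathbb T$.*

**Proof.** Choose a real Schwartz function $\chi\ne0$ on $\mathbb R\times\mathbb R^d$ whose Fourier transform is supported in $\{(s,y)\mid|s|+|y|\le1/3\}$. Put $\psi(z):=(\Lambda^2-|z|^2)\chi(z)^2$, with $\Lambda$ so large that $\int\psi>0$. Then $\widehat\psi$ is supported in $\{|s|+|y|\le2/3\}$. The Schwartz function

$$g(\xi):=\int_{\mathbb R}\psi\Big(\frac s\delta,\frac{\xi-s\beta/\Delta}{\delta}\Big)ds,\qquad\xi\in\mathbb R^d,$$

has Fourier transform $\widehat g(k)=\delta^{d+1}\widehat\psi(\delta\,k\cdot\beta/\Delta,\ \delta k)$. By (3.1), this vanishes for $k\in\mathbb Z^d\setminus\{0\}$. Poisson summation gives

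$$\sum_{k\in\mathbb Z^d}g(\xi+k)=\delta^{d+1}\int\psi>0\quad\text{for all }\xi.$$

Since $\psi(z)>0$ implies $|z|<\Lambda$, for each $\xi\in\mathbb T$ there is $s$ with $|s|<\Lambda\delta$ and $|\xi-s\beta/\Delta|<\Lambda\delta$ in $\mathbb T$. These conditions are open in $s$. Let $\sigma(\xi)$ be the first rational number satisfying them in a fixed enumeration, and put $\eta(\xi):=\xi-\sigma(\xi)\beta/\Delta$.

Then $\Psi$ is the map $(t,\xi)\mapsto(t-\sigma(\xi),\xi)$ followed by $(s,\xi)\mapsto(s,\xi+\gamma(s))$. Both are Borel automorphisms, and both preserve measure by Fubini's theorem. ∎

As a first consequence, every Lipschitzian function $g$ on $[a,b]\times\mathbb T$ satisfies

$$\Big|\int_a^bg(t,\gamma(t))\,dt-\int_a^b\!\int_{\mathbb T}g(t,\omega)\,d\omega\,dt\Big|\le C\big(\max|g|+\operatorname{Lip}g\big)\delta.\tag{3.2}$$

Indeed, substitute $\Psi$ in the double integral. For each $\xi$, the interval of integration and both arguments of $g$ move by at most $\Lambda\delta$.

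**Proposition 3.4.** *Let $v:\mathbb R\times\mathbb T\to m_F\mathbb B$ be Borel, and put*

$$u(t):=\int_{\mathbb T}v(\Psi(t,\xi))\,d\xi,\qquad Y:=x_0+\mathcal Kv.\tag{3.3}$$

*Then*

$$|x_u(t)-Y(t,\gamma(t))|\le C\delta\quad\text{on }[a,b].\tag{3.4}$$

*Moreover, if $(s,\omega)=\Psi(t,\xi)$ with $t\in[a+\Delta,b]$ and $s\in[a,b]$, then*

$$\operatorname{haus}\Big(F\big(x_u(t),x_u(t-\Delta),t\big),\ F\big(Y(s,\omega),Y(s,\omega-\beta),s\big)\Big)\le C\delta.\tag{3.5}$$

**Proof.** By (H2) and (H4), $|c_\Delta|\le C\Delta$. By (2.2), the difference $S(\tau)-K(\tau\beta)=-RA^{\lfloor\tau\rfloor+1}(I-\Pi)$ decays exponentially in $\tau$. Hence (2.1) gives

$$\Big|x_u(t)-x_0-\int_a^t\!\int_{\mathbb T}K\big(\gamma(t)-\gamma(s)\big)v(\Psi(s,\xi))\,d\xi\,ds\Big|\le C\Delta.\tag{3.6}$$

Since $\Psi$ preserves measure,

$$Y(t,\gamma(t))-x_0=\int_{\mathbb T}\int_{a+\sigma(\xi)}^{t+\sigma(\xi)}K\big(\gamma(t)-\gamma(s)-\eta(\xi)\big)v(\Psi(s,\xi))\,ds\,d\xi.$$

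Replacing the inner interval by $[a,t]$ changes this by at most $C\delta$.

By (2.3), deleting $\eta(\xi)$ changes the integrand by at most $C\delta$, unless $\operatorname{dist}((t-s)/\Delta,\mathbb Z)\le|k_0|\Lambda\delta$. The exceptional $s\in[a,t]$ form a set of measure at most $2|k_0|\Lambda\delta(T+\Delta)$, and the integrand is bounded. Together with (3.6) and $\Delta\le C\delta$, this proves (3.4).

Estimate (3.5) follows from (3.4) at $t$ and $t-\Delta$, the Lipschitz continuity of $Y$, and (H1). ∎

## 4. Convergence of Trajectories and Optimal Values

**Theorem 4.1.** *Assume (H1)–(H4). There is a constant $C_0$ with the following property for all $x_0\in\Omega_0$ and $0<\Delta\le\Delta_0$. For every trajectory $x$ of (1.2) with $x(a)=x_0$, there is a profile $X$ starting at $x_0$ such that*

$$\max_{a\le t\le b}\Big|x(t)-X\Big(t,\frac{t-b}{\Delta}\beta\Big)\Big|+\big|J[x]-J_*[X]\big|\le C_0\,\delta(\Delta).\tag{4.1}$$

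*Conversely, for every profile $X$ starting at $x_0$, there is a trajectory $x$ of (1.2) with $x(a)=x_0$ that satisfies (4.1).*

**Proof.** Let $I_\Delta:=[a+\Delta+\Lambda\delta,\ b-\Lambda\delta]$, which may be empty. Its complement in $[a,b]$ has measure at most $C\delta$.

*Step 1: from trajectories to profiles.* Write $x=x_u$, where $u$ is Borel, $|u|\le m_F$, and $u=0$ outside $[a,b]$. Define $v$ by $v(\Psi(t,\xi)):=u(t)$, and put $Y:=x_0+\mathcal Kv$. Then (3.3) holds. Since $\Psi$ preserves null sets, (3.5) shows that

$$\operatorname{dist}\Big(v(s,\omega),\ \operatorname{co}F\big(Y(s,\omega),Y(s,\omega-\beta),s\big)\Big)\le C\delta$$

for a.e. $(s,\omega)\in I_\Delta\times\mathbb T$. Elsewhere this distance is at most $2m_F$, so its integral is at most $C\delta$. Proposition 3.2 gives a profile $X$ with $\max|X-Y|\le C\delta$. By (3.4), the first term in (4.1) is at most $C\delta$.

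*Step 2: from profiles to relaxed trajectories.* Let $X=x_0+\mathcal Kv$ be a profile, where $v$ is Borel, $|v|\le m_F$, and $v$ is extended by zero. Define $u$ by (3.3). By (3.5) and Fubini's theorem, for a.e. $t\in I_\Delta$ we have

$$v(\Psi(t,\xi))\in\operatorname{co}F\big(x_u(t),x_u(t-\Delta),t\big)+C\delta\,\mathbb B\quad\text{for a.e. }\xi.$$

The set on the right is convex and closed, so it contains $u(t)$. Proposition 3.2 and (3.4) now give $\hat u$ such that $|x_{\hat u}(t)-X(t,\gamma(t))|\le C\delta$ on $[a,b]$ and

$$\hat u(t)\in\operatorname{co}\Gamma(t)\ \text{ a.e.},\qquad\Gamma(t):=F\big(x_{\hat u}(t),x_{\hat u}(t-\Delta),t\big).$$

*Step 3: removing the convex hull.* Keep $\Delta$ fixed. By Aumann's theorem [2], a bounded measurable compact-valued mapping and its convex hull have the same set of integrals of selections over any interval. Thus $\Gamma$ has a selection $u_j$ with the same integrals as $\hat u$ over each of $j$ equal subintervals of $[a,b]$. By (2.1),

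$$x_{u_j}(t)-x_{\hat u}(t)=\sum_{0\le m\le(t-a)/\Delta}A^m\int_a^{t-m\Delta}(u_j-\hat u)\,ds.$$

Each integral has norm at most $2m_FT/j$, so $x_{u_j}\to x_{\hat u}$ uniformly. Consequently, the distance from $u_j(t)$ to $F(x_{u_j}(t),x_{u_j}(t-\Delta),t)$ tends to zero in $L^1$. Proposition 3.2, applied to $F$ itself with $j$ large, gives a trajectory $x$ of (1.2) within $\delta$ of $x_{\hat u}$.

*Step 4: costs.* Suppose that $|x(t)-X(t,\gamma(t))|\le C\delta$ on $[a,b]$. Since $\gamma(b)=0$, the endpoint costs differ by at most $C\delta$. Put $g(t,\omega):=f(X(t,\omega),X(t,\omega-\beta),t)$. This function is bounded and Lipschitzian, uniformly in $X$. We have

$$|f(x(t),x(t-\Delta),t)-g(t,\gamma(t))|\le C\delta\quad\text{on }[a+\Delta,b],$$

and the same difference is bounded on $[a,a+\Delta]$. Now apply (3.2). ∎

To treat general endpoint constraints we enlarge them slightly, as is done for discrete approximations in [16].

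**Theorem 4.2.** *Assume (H1)–(H4).*

*(i) If $(P_*)$ is feasible, it has an optimal solution.*

*(ii) If the right endpoint is free, then $|V(\Delta)-V_*|\le C_0\,\delta(\Delta)$.*

*(iii) For general $\Omega$, let $C_0\delta(\Delta)\le\varepsilon_\Delta\to0$. Let $\widetilde V(\Delta)$ be the value of $(P_\Delta)$ with $\Omega$ replaced by $\Omega+(\{0\}\times\varepsilon_\Delta\mathbb B)$. Then $\widetilde V(\Delta)\to V_*$, with the convention $\inf\emptyset=+\infty$.*

**Proof.** Let $X_j=x_{0,j}+\mathcal Kv_j$ be profiles with $x_{0,j}\in\Omega_0$. They are uniformly bounded and uniformly Lipschitzian. Along a subsequence, $x_{0,j}\to x_0$, $X_j\to X$ uniformly, and $v_j\to v$ weakly in $L^2$. Then $X=x_0+\mathcal Kv$.

For each $\varepsilon>0$, the selections of $\operatorname{co}F(X(t,\omega),X(t,\omega-\beta),t)+\varepsilon\mathbb B$ form a closed convex subset of $L^2$. It contains $v_j$ for large $j$, and hence it contains $v$. Thus $X$ is a profile, and $J_*[X_j]\to J_*[X]$. Since $\Omega$ is closed, (i) follows.

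Assertion (ii) is immediate from Theorem 4.1; profiles exist by Proposition 3.2.

In (iii), the converse part of Theorem 4.1 gives $\limsup\widetilde V(\Delta)\le V_*$. If $\liminf\widetilde V(\Delta)<\infty$, take almost optimal trajectories along a sequence realizing this lower limit, and approximate them by profiles. A limit of these profiles is feasible for $(P_*)$, so $V_*\le\liminf\widetilde V(\Delta)$. ∎

**Remark 4.3.** The form (1.2) matters here. Let $n=1$, $A=-1$, $F\equiv\{0\}$, $c=0$, and $x(a)=1$. Then (1.2) gives $x\equiv1$ on $[a,b]$. If the equation is instead read in the Hale form, with only $x(t)-Ax(t-\Delta)$ required to be absolutely continuous, the initial jump propagates. In that case $x$ alternates between $1$ and $0$, and $x(b)$ has no limit as $\Delta\downarrow0$.

## 5. Sharpness of the Convergence Rate

The rate in Theorem 4.2(ii) is attained for every matrix satisfying (H4), by autonomous data that do not depend on $\Delta$.

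**Theorem 5.1.** *Let $A$ satisfy (H4). There are $m_F>0$ and a Lipschitzian function $\Phi:\mathbb R^n\to\mathbb R$ such that, for*

$$F\equiv m_F\mathbb B,\quad c=0,\quad\Omega=\{0\}\times\mathbb R^n,\quad J[x]=\int_a^b\Phi\big(x(t)-x(t-\Delta)\big)\,dt,$$

*we have $\kappa\,\delta(\Delta)\le V_*-V(\Delta)\le C\,\delta(\Delta)$ for all sufficiently small $\Delta$.*

**Proof.** Only the lower bound needs proof. Take $a=0$. For any profile, the difference $W(t,\omega):=X(t,\omega)-X(t,\omega-\beta)$ has mean zero in $\omega$, and by (2.5) it satisfies

$$W(t,\omega+\beta)=AW(t,\omega).\tag{5.1}$$

If $d=1$, take $\Phi(z)=-\langle y,z\rangle$ with $|y|=1$, and take $m_F=1+|A|$. Then $V_*=0$. The trajectory $x(t)=ty$, $t\ge0$, has cost $-\int_0^T\min\{t,\Delta\}\,dt\le-T\Delta/2$. Since $\delta\le C\Delta$, this case is proved.

Let $d\ge2$, so that $\Delta=o(\delta)$ by Proposition 3.1(i). We construct a cost that vanishes on every profile, and then trajectories that exploit a near-resonance.

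*Step 1: the cost.* The seminorm $\varrho(z):=\limsup_{m\to\infty}|A^mz|$ satisfies $\varrho(Az)=\varrho(z)$. Choose nonzero complex linear functionals $\zeta_j$ with $\zeta_j(Az)=\lambda_j\zeta_j(z)$. Since $\zeta_j=\zeta_j\circ\Pi$, none of them vanishes identically on $\Pi\mathbb R^n$. So there is $y\in\Pi\mathbb R^n$ with $\zeta_j(y)\ne0$ for all $j$, and then $\varrho(y)>0$. Rescaling $y$ and then the $\zeta_j$, we arrange that $\varrho(y)=\zeta_j(y)=1$.

Let $\nu_N$ be the minimum of $|k\cdot\beta|$ over $k\in\mathbb Z^d$ with $0<|k|\le2^N$. Since $d\ge2$, there is $N_0\ge1$ with $0<\nu_N<1$ for $N\ge N_0$. Each component of $\beta$ is an integer combination of $1,\alpha_1,\dots,\alpha_r$. Hence

$$\nu_N\equiv\sum_jq_{Nj}\alpha_j\pmod1\qquad\text{for some integers with }|q_{Nj}|\le C2^N.$$

For $q\in\mathbb Z$ define $g_q:\mathbb C\to\mathbb C$ by $g_q(se^{i\theta}):=\min\{s,1\}e^{iq\theta}$, $s\ge0$. This function is bounded by $1$ and has Lipschitz constant at most $1+|q|$. Put $\chi_N(z):=\prod_jg_{q_{Nj}}(\zeta_j(z))$. Then

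$$|\chi_N|\le1,\quad\operatorname{Lip}\chi_N\le C2^N,\quad\chi_N(Az)=e^{2\pi i\nu_N}\chi_N(z),\quad\chi_N(sy)=1\ \ (s\ge1).\tag{5.2}$$

Let $\psi_N$ be the tent function with support $[1+2^{-N},1+2^{1-N}]$, slopes $\pm1$, and height $2^{-N-1}$. Define

$$\Phi(z):=-\sum_{N\ge N_0}\psi_N(\varrho(z))\operatorname{Re}\chi_N(z).$$

The terms have a common Lipschitz constant, and at each point at most one of them is nonzero. Hence $\Phi$ is Lipschitzian.

By (5.1) and (5.2), the substitution $\omega\mapsto\omega+\beta$ multiplies $\int_{\mathbb T}\psi_N(\varrho(W))\chi_N(W)\,d\omega$ by $e^{2\pi i\nu_N}\ne1$. This integral is therefore zero. Thus $J_*$ vanishes on every profile, whatever $m_F$ is, and $V_*=0$.

*Step 2: the trajectory.* Given a small $\Delta$, choose $N\ge N_0$ with $\delta/2<2^{-N}\le\delta$. A maximizer $k$ in (3.1) satisfies $|k|\le2^N$ and $|k\cdot\beta|\le2^N\Delta$. Hence

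$$\nu_N\le2^N\Delta=o(1).\tag{5.3}$$

Put $M:=\lfloor T/(2\Delta)\rfloor$ and $\cos^+:=\max\{\cos,0\}$, and define

$$s_m:=1+2^{-N}+2^{-N-1}\cos^+\!\big(2\pi\nu_N(m-M)\big)\quad(m\ge M),$$

$$s_m:=\frac{m+1}{M+1}\,s_M\quad(-1\le m<M).$$

Then $0\le s_m\le1+2^{1-N}$, and $|s_m-s_{m-1}|\le C\Delta$ by (5.3).

Let $h(\theta):=\min\{3\theta,1,3-3\theta\}$ on $[0,1]$, and let $\hat y:=(A-I)^{-1}y$. On $\Pi\mathbb R^n$ the matrix $A$ is invertible, and its integer powers are uniformly bounded. For $t=(m+\theta)\Delta$ with $m\ge-1$ and $0\le\theta<1$, set

$$x(t):=h(\theta)\,s_m\,A^{m+1-M}\hat y.$$

This arc is Lipschitzian and vanishes on $[-\Delta,0]$. For $t\ge0$,

$$x(t)-Ax(t-\Delta)=h(\theta)(s_m-s_{m-1})A^{m+1-M}\hat y.$$

The derivative of the right side is bounded independently of $\Delta$. We take $m_F$ to be such a bound, so that $x$ is feasible. Also, uniformly in $t\ge0$,

$$x(t)-x(t-\Delta)=w(t)+O(\Delta),\qquad w(t):=h(\theta)s_mA^{m-M}y.$$

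Therefore $J[x]=\int_0^T\Phi(w(t))\,dt+O(\Delta)$.

*Step 3: its cost.* We have $\varrho(w(t))=h(\theta)s_m\le1+2^{1-N}$, and so $|\Phi(w(t))|\le\delta$. Moreover, $\Phi(w(t))\ne0$ requires $h(\theta)s_m>1$. This forces $h(\theta)>1-2\delta$ and, if $m<M$, also $(m+1)/(M+1)>1-2\delta$. Thus the times at which $\Phi(w(t))\ne0$ and either $m<M$ or $h(\theta)<1$ form a set of measure $O(\delta)$. They contribute $O(\delta^2)$ to the cost.

When $m\ge M$ and $h(\theta)=1$, (5.2) gives

$$\Phi(w(t))=-2^{-N-1}G(m-M),\qquad G(\tau):=\big(\cos^+(2\pi\nu_N\tau)\big)^2.$$

The cosine is at least $1/2$ on at least one fifth of any interval $[0,L]$. Hence $\int_0^MG\ge M/20$. Since $\operatorname{Lip}G\le4\pi\nu_N=o(1)$, we obtain $\sum_{m=0}^{M-1}G(m)\ge M/40$ for small $\Delta$. Consequently,

$$J[x]\le-\frac\Delta3\cdot2^{-N-1}\cdot\frac M{40}+C\delta^2+C\Delta\le-\kappa\delta$$

for small $\Delta$, because $M\Delta\to T/2$, $2^{-N}>\delta/2$, and $\Delta=o(\delta)$. ∎

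## 6. Comparison with the Delay-Free Problem

It remains to decide when $(P_*)$ differs from $(P_0)$. We use a needle variation that depends on the torus variable.

**Lemma 6.1.** *Let $z$ be a trajectory of (1.4), and let $t_1\in(a,b]$. Let $w:\mathbb T\to\operatorname{co}F(z(t_1),z(t_1),t_1)$ be measurable. For each $0<\varepsilon\le t_1-a$ there is a profile $X$ that equals $z$ for $t\le t_1-\varepsilon$ and satisfies, uniformly in $\omega$,*

$$X(t_1,\omega)=z(t_1-\varepsilon)+\varepsilon\int_{\mathbb T}K(\omega-\xi)w(\xi)\,d\xi+O(\varepsilon^2).$$

**Proof.** Apply Proposition 3.2 to (2.4), with $w_0(t,\omega)=(I-A)\dot z(t)$ for $t\le t_1-\varepsilon$ and $w_0(t,\omega)=w(\omega)$ afterwards. Then $D(t_1-\varepsilon)=0$, and $D(t_1)\le C\varepsilon^2$ by (H1). ∎

**Theorem 6.2.** *Assume (H1)–(H4) and fix $x_0\in\Omega_0$. The following are equivalent.*

*(a) The Hausdorff distance in $C[a,b]$ between the sets of trajectories of (1.2) and of (1.4) starting at $x_0$ tends to zero as $\Delta\downarrow0$.*

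*(b) Every profile starting at $x_0$ is independent of $\omega$.*

*(c) The set $\Pi F(z(t),z(t),t)$ is a singleton for every trajectory $z$ of (1.4) starting at $x_0$ and every $t\in[a,b]$.*

**Proof.** The implication (b)⇒(a) follows from Theorem 4.1.

(a)⇒(b). Let $X$ be a profile. By (a) and Theorem 4.1, the curve $X(t,\gamma(t))$ is uniformly $o(1)$-close to a trajectory of (1.4). These trajectories have a common Lipschitz constant. Thus $g(t,\omega):=|X(t,\omega)-X(t,\omega-\beta)|$ satisfies $g(t,\gamma(t))=o(1)$ uniformly on $[a+\Delta,b]$. By (3.2), $g\equiv0$. Then (2.5) gives $(I-A)Z=0$, so $Z=0$.

(b)⇒(c). Suppose that $v_1,v_2\in F(z(t_1),z(t_1),t_1)$ and $\Pi v_1\ne\Pi v_2$. By continuity we may assume $t_1>a$. Since $E(\omega)$ is injective on the range of $\Pi$, the function $E(-\xi)(v_2-v_1)$ never vanishes. Hence its integral over some Borel set $B\subset\mathbb T$ is nonzero. Apply Lemma 6.1 with $w=v_2$ on $B$ and $w=v_1$ elsewhere. Since $\int E=0$, we get

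$$Z(t_1,0)=-\varepsilon R\int_BE(-\xi)(v_2-v_1)\,d\xi+O(\varepsilon^2).$$

This is nonzero for small $\varepsilon$, contrary to (b).

(c)⇒(b). Let $X=\bar X+Z$ be a profile with velocity $v$. Put $\Theta(t):=\max\{|Z(s,\omega)|\mid s\le t,\ \omega\in\mathbb T\}$. By (H1) and convexity, $\int_{\mathbb T}v(t,\omega)\,d\omega$ lies within $C\Theta(t)$ of $\operatorname{co}F(\bar X(t),\bar X(t),t)$ for a.e. $t$. Proposition 3.2 gives a trajectory $z$ of (1.4) starting at $x_0$ with $|z(t)-\bar X(t)|\le C\Theta(t)$.

Hence $\Pi v(t,\omega)$ lies a.e. within $C\Theta(t)$ of the single point of $\Pi F(z(t),z(t),t)$. This point does not depend on $\omega$. Since $E=E\Pi$ and $\int E=0$, formula (2.5) yields $\Theta(t)\le C\int_a^t\Theta(s)\,ds$. By Gronwall's inequality, $\Theta\equiv0$. ∎

Condition (c) always holds when $F$ is single-valued. Under (H1)–(H4), the failure of the reduced model is therefore caused by control, and it cannot be seen on neutral equations.

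**Corollary 6.3.** *Suppose that $1$ is not an eigenvalue of $A$, but do not assume (H4). Then $V(\Delta)\to V_0$ for all data satisfying (H1)–(H3) with a free right endpoint if and only if the spectral radius of $A$ is less than one. In that case $|V(\Delta)-V_0|\le C\Delta$.*

**Proof.** If the spectral radius is less than one, then $\Pi=0$, $d=1$, and $V_*=V_0$, so Theorem 4.2 applies. If $A$ is not power bounded, use Proposition 2.1, for whose data $V_0$ is finite. In the remaining case (H4) holds and $\Pi\ne0$. Take $F\equiv\mathbb B$, $\varphi=0$, and $f=-|x-y|$. Theorem 6.2 gives a profile with $Z\not\equiv0$, and its cost is negative by (2.5). Thus $V_*<0=V_0$. ∎

For an individual problem, the equality $V_*=V_0$ forces one terminal velocity to satisfy a whole family of maximum conditions.

**Theorem 6.4.** *Assume (H1)–(H4) with a free right endpoint. Let $z$ be optimal for $(P_0)$, and let $\varphi(z(a),\cdot)$ be differentiable at $z(b)$ with gradient $g$. Put*

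$$p:=-R^*g,\qquad F_b:=\operatorname{co}F(z(b),z(b),b).$$

*If $V_*=V_0$, then every maximizer $\bar v$ of $\langle p,\cdot\rangle$ over $F_b$ satisfies*

$$p-(A^m\Pi)^*p\in N(\bar v;F_b)\quad\text{for all }m\ge1.\tag{6.1}$$

*In particular, if $F_b$ is a convex body with $C^1$ boundary and $(I+A^*)\Pi^*p\ne0$, then*

$$\lim_{\Delta\downarrow0}V(\Delta)<V_0.$$

**Proof.** Put $H(q):=\max_{v\in F_b}\langle q,v\rangle$ and $p_\omega:=p-E(\omega)^*p$, so that $K(\omega)^*g=-p_\omega$. Choose a measurable $w:\mathbb T\to F_b$ with $\langle p_{-\xi},w(\xi)\rangle=H(p_{-\xi})$. The profile of Lemma 6.1 with $t_1=b$ satisfies

$$\langle g,X(b,0)-z(b-\varepsilon)\rangle=-\varepsilon\int_{\mathbb T}H(p_\omega)\,d\omega+O(\varepsilon^2).$$

On the other hand, (1.4) and (H1) give

$$\langle g,z(b)-z(b-\varepsilon)\rangle\ge-\varepsilon H(p)-C\varepsilon^2.$$

Since $X=z$ before $b-\varepsilon$ and $|X-z|\le C\varepsilon$ afterwards, the running costs differ by $O(\varepsilon^2)$. Thus

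$$J_*[X]-V_0\le\varepsilon\Big(H(p)-\int_{\mathbb T}H(p_\omega)\,d\omega\Big)+o(\varepsilon).$$

If $V_*=V_0$, it follows that

$$\int_{\mathbb T}H(p_\omega)\,d\omega\le H(p)=\int_{\mathbb T}\langle p_\omega,\bar v\rangle\,d\omega.$$

The function $H(p_\omega)-\langle p_\omega,\bar v\rangle$ is nonnegative and continuous off $\Sigma$, so it vanishes off $\Sigma$. Taking $\omega=(m-\frac12)\beta$ and using (2.2), we obtain (6.1).

Now let $F_b$ be a convex body with $C^1$ boundary, and suppose that (6.1) holds. The cone $N(\bar v;F_b)$ lies in a line. Subtracting the vectors in (6.1) for consecutive $m$, we see that $q:=A^*(A^*-I)\Pi^*p$ and $A^*q$ lie in this line. So $q$ is either zero or a real eigenvector of $A^*$ in the range of $\Pi^*$, and in the latter case its eigenvalue must be $-1$. In both cases $(I+A^*)q=0$.

Since $A^*(A^*-I)$ is injective on the range of $\Pi^*$, we conclude that $(I+A^*)\Pi^*p=0$. The last assertion now follows from $V_*\le V_0$ and Theorem 4.2(ii). ∎

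If $A$ has a nonreal unimodular eigenvalue, the condition $(I+A^*)\Pi^*p\ne0$ excludes only a subspace of codimension at least two. We close with an example in which the gap can be computed.

**Example 6.5.** Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ be multiplication by $\lambda=e^{2\pi i\alpha}$ with $0<\alpha<1$. Take $F\equiv\mathbb B$, $c=0$, $\Omega=\{0\}\times\mathbb R^2$, and $J[x]=-\operatorname{Re}x(b)$. Then $V_0=-T/|1-\lambda|$.

Here $E(\omega)$ is multiplication by an element of the closed group generated by $\lambda$. By (2.2), its distribution is invariant under multiplication by $\lambda$, so it is the Haar measure of that group. Optimizing $v$ pointwise in (2.4), we find

$$\frac{\lim_{\Delta\downarrow0}V(\Delta)}{V_0}=\int_{\mathbb T}|1-E(\omega)|\,d\omega=\begin{cases}\dfrac2q\cot\dfrac\pi{2q}&\text{if }\lambda\text{ has finite order }q,\\[2mm]\dfrac4\pi&\text{if }\alpha\text{ is irrational.}\end{cases}$$

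For an irrational angle, an arbitrarily small delay thus increases the reachable distance by about 27 percent. The values in the first line are less than $4/\pi$ and tend to it as $q\to\infty$. Hence the limiting optimal value is continuous at every irrational $\alpha$ and discontinuous at every rational one.
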